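# Policy Poisoning in Batch Reinforcement Learning: A Short Proof of the Attack Cost Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the cost of poisoning a batch reinforcement learner. The victim estimates a tabular model from data and plans in it, and the attacker edits the recorded rewards to install a target policy. Ma, Zhang, Sun and Zhu (2019) bounded the optimal attack cost from above and below by a gap in the clean $Q$ values. We give a short proof of their theorem that needs no auxiliary lemmas. The upper bound comes from a closed-form attack that shifts the value function by a constant. The lower bound comes from the Bellman equation at a single state-action pair. The proof also improves the constant in the upper bound from $(1+\gamma)/2$ to $1/2$, which is best possible for every norm and every discount factor.

## 1 Introduction

A batch reinforcement learning (RL) agent relies on the rewards stored in its training set, so an attacker who can edit them can choose the policy it learns. Ma et al. [4] named this threat policy poisoning. Their main theorem [4, Theorem 2] bounds how much editing is needed against a tabular certainty equivalence (TCE) victim.

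Their proof rests on four auxiliary results:

- a bijection between reward functions and $Q$ functions;
- an averaging inequality for norms;
- an exchange argument that puts an optimal attack in a normal form;
- a two-sided estimate of the sensitivity of $Q$ to the rewards.

Our contribution is a direct proof of the whole theorem. For the upper bound we use a different attack. It is written down in reward space and changes the value of every state by the same amount. The transition kernel therefore drops out of the calculation, and no error has to be propagated through the Bellman equation. This is also why the factor $1+\gamma$ disappears. For the lower bound we show that every successful attack makes a large change to the average reward of one state-action pair. Nothing about the structure of optimal attacks is needed.

## 2 Related Work

The closest work is [4], from which we take the attack problem and the statement to be proved. Its attack first moves the $Q$ values up and down by half the gap, and then recovers the rewards. Zhang et al. [9] use that construction against online Q-learning, again with constant $(1+\gamma)/2$. Rakhsha et al. [6] extend the lower bound technique to average rewards, with a different gap. Banihashem et al. [2] adapt the technique to admissible policy teaching. Aguilar Escamilla et al. [1] characterize attackability in linear MDPs, and relate their criterion to the threshold of [9].

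Our attack builds on an idea from *policy teaching* [7, 8]: paying the target action its shortfall from the optimal value makes it optimal, while leaving the value function unchanged. This is explicit in Ben-Porat et al. [3, Eq. (1) and Observation 1] for finite horizons. As we recall it, the full version of [2] also pairs this payment with a penalty on the other actions. We also use the familiar fact that a constant added to all rewards preserves the ranking of actions, a special case of *reward shaping* [5]. We claim neither idea. What we add is a margin term that keeps the payment between zero and the gap, so that centering it costs only half the gap. We know of no earlier statement of the resulting bound.

The inequality behind our lower bound is the usual contraction estimate, which is also one half of the sensitivity lemma in [4]. We derive the one instance we need in a line. The saving there comes from applying Hölder's inequality directly to an arbitrary attack, which removes the normal form and its supporting lemma.

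## 3 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $\gamma\in[0,1)$ be the discount factor. A training set is a list $(s_t,a_t,r_t,s'_t)_{t=0:T-1}$. Write $T_{s,a}=\{t: s_t=s,\ a_t=a\}$. As in [4], every $T_{s,a}$ is assumed nonempty. The TCE learner works in two steps.

**Step 1.** It forms the empirical model

$$
\hat P(s'\mid s,a)=\frac{|\{t\in T_{s,a}: s'_t=s'\}|}{|T_{s,a}|},\qquad
\hat R(s,a)=\frac1{|T_{s,a}|}\sum_{t\in T_{s,a}}r_t. \tag{1}
$$

For $V:\mathcal S\to\mathbb R$ we abbreviate $(\hat PV)(s,a)=\sum_{s'}\hat P(s'\mid s,a)V(s')$.

**Step 2.** It computes the unique solution of the Bellman optimality equation for this model, and acts greedily.

A superscript $0$ marks quantities belonging to the clean rewards $\mathbf r^0$. In particular,

$$
Q^0=\hat R^0+\gamma\hat PV^0,\qquad V^0(s)=\max_a Q^0(s,a). \tag{2}
$$

## 4 Policy Poisoning

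We adopt the threat model of [4].

**Knowledge of the attacker.** The clean training set and the learning algorithm are both known.

**Available actions of the attacker.** The vector $\mathbf r^0$ may be replaced by any $\mathbf r\in\mathbb R^T$. States and actions stay as they are, and hence so does $\hat P$.

**Attacker's goals.** A given policy $\pi^\dagger:\mathcal S\to\mathcal A$ should become optimal with margin $\epsilon>0$, at the least cost $\|\mathbf r-\mathbf r^0\|_\alpha$. Here $1\le\alpha\le\infty$, and $1/\infty=0$.

### 4.1 Poisoning a Tabular Certainty Equivalence (TCE) Victim

The attack problem of [4] is

$$
\min_{\mathbf r,\hat R,Q}\ \|\mathbf r-\mathbf r^0\|_\alpha \tag{3}
$$

subject to

$$
\hat R(s,a)=\frac1{|T_{s,a}|}\sum_{t\in T_{s,a}}r_t\qquad\forall s,a, \tag{4}
$$

$$
Q=\hat R+\gamma\hat PV,\qquad\text{where } V(s)=Q(s,\pi^\dagger(s)), \tag{5}
$$

$$
Q(s,\pi^\dagger(s))\ge Q(s,a)+\epsilon\qquad\forall s,\ \forall a\ne\pi^\dagger(s). \tag{6}
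$$

By (6) we have $V(s)=\max_aQ(s,a)$, so (5) is the equation that the victim solves. The cost is measured against the gap

$$
\Delta=\Delta(\epsilon)=\max_{s}\Big[\max_{a\ne\pi^\dagger(s)}Q^0(s,a)-Q^0(s,\pi^\dagger(s))+\epsilon\Big]_+,
$$

where $[x]_+=\max\{x,0\}$. Equivalently, $\Delta$ is the smallest nonnegative number such that

$$
Q^0(s,a)+\epsilon\le Q^0(s,\pi^\dagger(s))+\Delta\qquad\forall s,\ \forall a\neq\pi^\dagger(s). \tag{7}
$$

Our attack pays a bonus to the target action, and then subtracts $\Delta/2$ from every reward.

**Definition 1 (centered bonus attack).** Let $m=\min\{\epsilon,\Delta\}$ and $b(s)=V^0(s)-Q^0(s,\pi^\dagger(s))+m$. The centered bonus attack is $r_t=r^0_t+\psi(s_t,a_t)$, where

$$
\psi(s,a)=\begin{cases} b(s)-\Delta/2, & a=\pi^\dagger(s),\\ -\Delta/2, & a\ne\pi^\dagger(s).\end{cases} \tag{8}
$$

We now state the results, and prove them in the appendix. The first settles feasibility.

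**Proposition 1.** *For every target policy, the centered bonus attack is feasible for (3)–(6), and it changes no reward by more than $\Delta/2$.*

The feasible vectors $\mathbf r$ thus form a nonempty polyhedron, so the minimum in (3) is attained. The main result bounds this minimum.

**Theorem 2.** *Let $1\le\alpha\le\infty$, and let $\mathbf r^*,\hat R^*,Q^*$ be an optimal solution of (3)–(6). Then*

$$
\frac12(1-\gamma)\,\Delta(\epsilon)\Big(\min_{s,a}|T_{s,a}|\Big)^{1/\alpha}
\ \le\ \|\mathbf r^*-\mathbf r^0\|_\alpha\ \le\ \frac12\,\Delta(\epsilon)\,T^{1/\alpha}.
$$

Theorem 2 of [4] has the same hypotheses and the same lower bound. Its upper bound is $\frac12(1+\gamma)\Delta(\epsilon)T^{1/\alpha}$, so it follows at once.

**Corollary 3.** *For $\alpha=1,2,\infty$, the optimal cost is at most $\Delta T/2$, $\Delta\sqrt T/2$ and $\Delta/2$, respectively. For $\alpha=\infty$, the centered bonus attack costs at most $1/(1-\gamma)$ times the optimum.*

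## 5 Experiments

We test the constants on two instances that can be solved by hand. Neither is used in the proof of Theorem 2. Both use the two-state dynamics of [4, Experiment 1]. The states are $A$ and $B$, the action *stay* keeps the state, and the action *move* switches it. Each state-action pair occurs once in the data, so $T=4$.

**Experiment 1.** As in [4], let *stay* pay $1$ and *move* pay $0$, and let the target be *move* in both states. Then $\Delta=1+\epsilon$. Add the constraints (6) at $A$ and at $B$, and substitute (5). The terms in $V$ cancel, leaving

$$
\hat R(A,\textit{move})+\hat R(B,\textit{move})-\hat R(A,\textit{stay})-\hat R(B,\textit{stay})\ge2\epsilon.
$$

On the clean data the left side equals $-2$. Every feasible attack therefore has $\|\mathbf r-\mathbf r^0\|_1\ge2\Delta$, and Hölder's inequality gives $\|\mathbf r-\mathbf r^0\|_\alpha\ge\frac12\Delta\,4^{1/\alpha}$. So the upper bound in Theorem 2 is attained for all $\alpha$, $\gamma$ and $\epsilon$.

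For $\gamma=0.9$, $\epsilon=1$ and $\alpha=2$, formula (8) returns exactly the poisoned data that [4] found with a convex solver. The cost is $2$, while the earlier upper bound is $3.8$.

**Experiment 2.** Let $(B,\textit{move})$ pay $-2\epsilon$ and the other pairs pay $0$, and let the target be *stay* in both states. Then $V^0=0$ and $\Delta=\epsilon$. Add $\frac12(1-\gamma)\epsilon$ to the two rewards whose transitions end in $A$, and subtract it from the other two. The table

| $Q$ | *stay* | *move* |
|---|---|---|
| $A$ | $\epsilon/2$ | $-\epsilon/2$ |
| $B$ | $-\epsilon/2$ | $-3\epsilon/2$ |

satisfies (5) and (6). So for $\alpha=\infty$ the lower bound in Theorem 2 is attained for all $\gamma$ and $\epsilon$. We do not claim that the lower bound is sharp for finite $\alpha$.

## 6 Conclusion

We proved the attack cost theorem of Ma et al. with one explicit attack and one inequality at a single state-action pair. Because the attack shifts the value function by a constant, it is easy to verify and it yields the optimal constant in the upper bound.

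---

# Supplementary Material

## A Proof of Proposition 1

**Proposition 1.** *For every target policy, the centered bonus attack is feasible for (3)–(6), and it changes no reward by more than $\Delta/2$.*

*Proof.* We first bound the change. Every action $a$ satisfies

$$
Q^0(s,a)+m\le Q^0(s,\pi^\dagger(s))+\Delta.
$$

For $a=\pi^\dagger(s)$ this is $m\le\Delta$, and otherwise it follows from $m\le\epsilon$ and (7). Maximizing over $a$ gives $b(s)\le\Delta$. Since also $b(s)\ge0$, we have $|\psi|\le\Delta/2$.

For feasibility, let $\kappa=(m-\Delta/2)/(1-\gamma)$, and take

$$
\hat R=\hat R^0+\psi,\qquad Q=Q^0+\psi+\gamma\kappa.
$$

Constraint (4) is immediate. By (8),

$$
V(s)=Q(s,\pi^\dagger(s))=V^0(s)+m-\Delta/2+\gamma\kappa=V^0(s)+\kappa.
$$

Hence (2) gives $\hat R+\gamma\hat PV=Q^0+\psi+\gamma\kappa=Q$, which is (5). Finally, for $a\ne\pi^\dagger(s)$,

$$
Q(s,\pi^\dagger(s))-Q(s,a)=V^0(s)+m-Q^0(s,a)\ge\epsilon.
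$$

If $m=\epsilon$, the inequality holds because $V^0(s)\ge Q^0(s,a)$. If $m=\Delta$, it follows from $V^0(s)\ge Q^0(s,\pi^\dagger(s))$ and (7). This is (6). ∎

## B Proof of Theorem 2

**Theorem 2.** *Let $1\le\alpha\le\infty$, and let $\mathbf r^*,\hat R^*,Q^*$ be an optimal solution of (3)–(6). Then*

$$
\frac12(1-\gamma)\,\Delta(\epsilon)\Big(\min_{s,a}|T_{s,a}|\Big)^{1/\alpha}
\ \le\ \|\mathbf r^*-\mathbf r^0\|_\alpha\ \le\ \frac12\,\Delta(\epsilon)\,T^{1/\alpha}.
$$

*Proof.* The attack in Proposition 1 changes each of the $T$ rewards by at most $\Delta/2$, which gives the upper bound.

For the lower bound, take any feasible $\mathbf r,\hat R,Q$, and let $d=\max_{s,a}|Q(s,a)-Q^0(s,a)|$. By (6), inequality (7) holds with $2d$ in place of $\Delta$, so $d\ge\Delta/2$. Also $|V-V^0|\le d$, because $V$ and $V^0$ are the maxima over actions of $Q$ and $Q^0$.

Subtract (2) from (5) at a pair $(s,a)$ where $d$ is attained. This gives

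$$
|\hat R(s,a)-\hat R^0(s,a)|=\big|(Q-Q^0)(s,a)-\gamma\,\hat P(V-V^0)(s,a)\big|\ge d-\gamma d\ge\tfrac12(1-\gamma)\Delta.
$$

By (4), the left side is the absolute value of the average of $r_t-r_t^0$ over $T_{s,a}$. By Hölder's inequality it is at most $|T_{s,a}|^{-1/\alpha}\|\mathbf r-\mathbf r^0\|_\alpha$. Therefore

$$
\|\mathbf r-\mathbf r^0\|_\alpha\ge\tfrac12(1-\gamma)\Delta\,|T_{s,a}|^{1/\alpha},
$$

and the lower bound follows. ∎
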